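# Capping the Variance Inflation of CUPED: One Held-Out User Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online experimentation platforms apply CUPED on the understanding that it is unbiased and cannot be much worse than the difference-in-means. For the usual implementations, both properties are asymptotic and need moment conditions. This paper asks when an efficient, exactly unbiased adjustment can have true variance at most $1+\varepsilon$ times that of the difference-in-means in *every* finite population. For two arms with $n$ users in total, we prove that this is possible if and only if $n\varepsilon\to\infty$ and at least one user of the platform is left out of the comparison. The estimator is explicit and accepts any prediction algorithm. Its cap holds at every sample size, with no assumption on outcomes or covariates. We also determine, up to constants, the finite-sample price of the cap in balanced experiments. Finally, we show that capping all linear combinations of group means at once has a different threshold: when $M$ of $N$ users are sampled, it is possible if and only if $\varepsilon\min(M,N-M)\to\infty$.

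## 1 Introduction

Variance reduction with pre-experiment data, known as CUPED [7], is a standard part of online A/B testing. A platform applies it automatically to thousands of metrics, many dominated by a few users. Regularity conditions cannot be checked metric by metric, so the platform needs a guarantee that holds for any data.

Freedman [9] showed that regression adjustment can introduce bias, increase variance and invalidate standard errors. Lin [15] answered these objections asymptotically, and Cohen and Fogarty [5] extended the asymptotic no-harm property to nonlinear models. Zhang et al. [23] compared the implementations used in industry and studied multi-arm experiments and two-stage sampling, treating unsampled users as a hidden additional group. They also report that one common implementation more than tripled the standard error in about 0.1% of ByteDance's experiments.

Finite-sample theory is less complete. Sample splitting and leave-one-out fitting remove the bias [2, 22]. Ghadiri et al. [10] and Abadie et al. [1] bound the variance of ridge-type adjustments, with additive terms that depend on the covariates and the size of the outcomes. Mani et al. [17] calculate when a tuned adjustment loses to the sample mean, and Kelley and Wager [14] compare regression adjustments at higher order. The Gram–Schmidt walk [12] has a multiplicative guarantee for all outcomes, but obtains it by changing the design. To our knowledge, no earlier result decides whether efficient adjustment under the existing design is compatible with such a guarantee.

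The difficulty is that the true variance of the difference-in-means is not identified, and can be far smaller than Neyman's bound. An error that is negligible against that bound can therefore dominate the true variance. The hidden group of [23] turns out to decide the question. We contribute the following.

- We give a necessary and sufficient condition for an unbiased, efficient estimator to have worst-case variance ratio at most $1+\varepsilon$. Without a held-out user, every adjustment has unbounded ratio. With one, any $\varepsilon\gg1/n$ is attainable.
- We construct an estimator that enforces the cap for an arbitrary learner. Its variance estimate is conservative in expectation and is itself capped in every realized experiment.
- We prove matching upper and lower bounds on the finite-sample efficiency that the cap costs.
- We find the exact threshold for protecting all group means and contrasts simultaneously.

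## 2 Preliminaries

### 2.1 Design-Based Framework

A platform has $N$ users. User $i$ has a covariate $X_i$ and fixed real potential outcomes $Y_i(0),\dots,Y_i(K-1)$, where $K\ge2$. We call any such array a *population*. A simple random sample $I$ of size $M\le N$ is completely randomized into arms $I_k$ of sizes $n_k\ge2$. The analyst sees the identities, arms, covariates and observed outcomes of the sampled users, and may use auxiliary randomization. The symbols $\mathbb E$ and $\operatorname{var}$ refer to the design and to this randomization.

For a set $A$ of users, let $\langle u\rangle_A$ be the mean of $u$ and $S_A(u,v)$ the covariance with divisor $|A|-1$. We omit $A$ for the whole platform. Put $\mu_k=\langle Y(k)\rangle$, $\overline Y_k=\langle Y(k)\rangle_{I_k}$ and $S_k^2=S(Y(k),Y(k))$. Let $S_\delta^2$ be the variance of $Y(1)-Y(0)$.

The target is $\delta=\mu_1-\mu_0$. Write $n=n_0+n_1$ and $p_k=n_k/n$. The other $N-n$ users, whether unsampled or in other arms, are *held out*. The difference-in-means $\widehat\delta_0=\overline Y_1-\overline Y_0$ satisfies

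$$
\Big(1-\frac nN\Big)V\ \le\ \operatorname{var}(\widehat\delta_0)=V-\frac{S_\delta^2}{N}\ \le\ V,\qquad V=\frac{S_1^2}{n_1}+\frac{S_0^2}{n_0},\tag{1}
$$

because $S_\delta^2\le(S_0+S_1)^2\le nV$. Neyman's estimator $\widehat V_0$ replaces each $S_k^2$ in $V$ by a sample variance, and is unbiased for $V$.

Asymptotic statements concern sequences with $n\to\infty$. Only those statements use the following conditions.

**Condition 1.** $K$ is fixed and $\min_k n_k/M$ is bounded away from zero.

**Condition 2.** The moments $\langle Y(k)^4\rangle$ are bounded.

**Condition 3.** $X_i\in\mathbb R^d$ with $d$ fixed, $\langle\|X\|^4\rangle$ is bounded, and the smallest eigenvalue of $S(X,X)$ has a positive lower limit.

### 2.2 Efficiency and Safety

Fixed predictions $f_k$ of $Y(k)$ give the adjusted estimators

$$
\widehat\mu_k(f)=\overline Y_k-\langle f_k\rangle_{I_k}+\langle f_k\rangle_I,\qquad \widehat\delta(f)=\widehat\mu_1(f)-\widehat\mu_0(f).
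$$

Conditioning on $I$ shows that $\operatorname{var}(\widehat\delta_0)-\operatorname{var}(\widehat\delta(f))=2Q(Y,f)-Q(f,f)$, where $Q$ is the positive semidefinite form

$$
Q(u,v)=\frac{S(u_1,v_1)}{n_1}+\frac{S(u_0,v_0)}{n_0}-\frac{S(u_1-u_0,v_1-v_0)}{M}.
$$

The best linear choice is $g_k^{\rm lin}=X^\top S(X,X)^{-1}S(X,Y(k))$. It gives the estimator recommended in [23], with population slopes in place of estimated ones. We call $\widehat\delta$ **efficient** if

$$
\limsup\, n\{\operatorname{var}(\widehat\delta)-\operatorname{var}(\widehat\delta(g^{\rm lin}))\}\le0
$$

along every sequence of populations satisfying Conditions 2–3.

We call $\widehat\delta$ **$(\varepsilon,\eta)$-safe** if, for every population,

$$
\mathbb E\widehat\delta=\delta,\qquad \operatorname{var}(\widehat\delta)\le(1+\varepsilon)\operatorname{var}(\widehat\delta_0)+\eta V.
$$

It is **$\varepsilon$-safe** if this holds with $\eta=0$. We write $\eta^*=\eta+\varepsilon(N-n)/N$.

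These definitions concern true variances, which can differ greatly from variances of limit laws. For example, take $N=n=2n_1$ and $Y_i(0)=Y_i(1)=\mathbb I(i=1)$. Let $X_1=e^{-n}$ and $X_2=\dots=X_{n/2}=0$, and let the other covariates alternate between 1 and 2. When the first half forms one arm, the estimator with arm-specific least-squares slopes equals $\pm e^n\langle X\rangle$. Each sign has probability at least $2^{-n}$, so its variance diverges although Conditions 1–3 hold. Lemma A.4 of [23] should therefore be read as a statement about limit laws.

## 3 The Role of Held-Out Users

When the two arms exhaust the platform, no adjustment admits a multiplicative cap, even a biased one. The argument is the one Sudijono et al. [21] use to prove admissibility of the difference-in-means.

**Proposition 3.1.** *Let $N=n$. If $\mathbb E(\widehat\delta-\delta)^2\le C\operatorname{var}(\widehat\delta_0)$ for some finite $C$ and every population, then $\widehat\delta=\widehat\delta_0$ almost surely.*

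One might expect the attainable cap to improve gradually with the number of held-out users. Our main result shows that the obstruction disappears with the first one.

**Theorem 3.2.** *Fix $d\ge1$ and a sequence of designs satisfying Condition 1, and let $\varepsilon_n,\eta_n\in[0,1]$. An efficient sequence of $(\varepsilon_n,\eta_n)$-safe estimators exists if and only if*

$$
n(\varepsilon_n+\eta_n)\to\infty\qquad\text{and}\qquad n^{-1}\log\eta_n^*\to0.
$$

*In particular, efficient $\varepsilon_n$-safe estimators exist if and only if $n\varepsilon_n\to\infty$ and $N\ge n+1$ for all large $n$.*

The two requirements have different sources. The first comes from rare extreme outcomes that cancel the apparent correlation with the covariate. The second comes from populations whose two potential outcomes move in opposite directions, so that $\widehat\delta_0$ is almost exact.

When $N=n$, any subexponentially small allowance $\eta V$ covers the second kind of population. One held-out user gives $\operatorname{var}(\widehat\delta_0)\ge V/(n+1)$, which absorbs that allowance. No data on this user are needed.

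## 4 Construction of the Budgeted Estimator

The estimator passes through the completed experiment in random blocks. It keeps a conservative account of the variance saved so far, and adjusts each block only as strongly as that account can cover.

Unbiased estimation from a random ordering goes back to Raj [20] and Murthy [18]. Staking a fraction of past gains is the idea of coin betting [6, 19] and of learning with almost no regret to a benchmark [8]. Here the losses are unbounded and the benchmark's loss is unidentified. The clipping and penalty in (3) handle these two problems.

Fix $\varepsilon,\eta,\gamma\in(0,1]$.

**Splitting.** Merge the arms other than 0 and 1 into a group $*$ of size $n_*=M-n$. Choose integers $m,r_0,r_1\ge1$ and $r_*\ge0$ with $(m+1)r_k\le n_k$ for $k=0,1$ and $mr_*\le n_*$. From each group $k$, deal $r_k$ random members to each of the disjoint blocks $W_1,\dots,W_m$. Let $W$ be their union. The remaining sampled users form the pilot, and $J_k=I_k\setminus W$.

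**Learning.** Any algorithm receives the pilot data and the covariates of $W$, without arms or block memberships. It returns predictions $\widehat f_0,\widehat f_1$ on $W$ and a number $R>0$ that bounds the range of each. Let $\mathcal P$ record the pilot and its arms, the set $W$, and the learner's randomness.

**Block increments.** With $w_1=r_1/n_1$ and $w_0=-r_0/n_0$, define

$$
D_j=\sum_{k=0}^1w_k\big(\langle Y(k)\rangle_{W_j\cap I_k}-\langle Y(k)\rangle_{J_k}\big),\qquad
H_j=\sum_{k=0}^1w_k\big(\langle\widehat f_k\rangle_{W_j\cap I_k}-\langle\widehat f_k\rangle_{W_j}\big).
$$

Then $\widehat\delta_0=\langle Y(1)\rangle_{J_1}-\langle Y(0)\rangle_{J_0}+\sum_jD_j$, and $|H_j|\le c:=2R/m$.

**Budget.** Let $[x]_L$ be $x$ clipped to $[-L,L]$. Start from $B_0=0$ and, for $j=1,\dots,m$, set

$$
\lambda_j=\min\Big\{1,\ \frac{\sqrt{\varepsilon B_{j-1}}}{4c},\ \frac{\gamma B_{j-1}}{8c^2}\Big\},\qquad L_j=\frac{B_{j-1}}{8\lambda_jc},\tag{2}
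$$

$$
\psi_j=2\lambda_jH_j[D_j]_{L_j}-\lambda_j^2H_j^2-\frac{2\lambda_j^2c^2}{\varepsilon}\,\mathbb I(|D_j|>L_j),\qquad B_j=B_{j-1}+\psi_j+\frac\eta2D_j^2.\tag{3}
$$

If $B_{j-1}=0$, take $\lambda_j=\psi_j=0$. The estimator and its variance estimate are

$$
\widehat\delta_{\rm B}=\widehat\delta_0-\sum_{j=1}^m\lambda_jH_j,\qquad \widehat V=\max\{0,\ (1+\varepsilon+\eta)\widehat V_0-B_m\}.
$$

Let $G_W=\operatorname{var}(\widehat\delta_0\mid\mathcal P)-\operatorname{var}(\widehat\delta_0-\sum_jH_j\mid\mathcal P)$. This is the gain from trusting the learner completely, and it may be negative.

**Theorem 4.1.** *For every population and every learner, the following hold.*

*(a) $\widehat\delta_{\rm B}$ is unbiased, $B_m\ge0$, and*

$$
\operatorname{var}(\widehat\delta_{\rm B})\le(1+\varepsilon)\operatorname{var}(\widehat\delta_0)+\eta V-\mathbb EB_m.
$$

*(b) $\mathbb E\widehat V\ge\operatorname{var}(\widehat\delta_{\rm B})+S_\delta^2/N$, and $\widehat V\le(1+\varepsilon+\eta)\widehat V_0$ always.*

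*(c) With $\ell=\log\{16m/(\gamma\eta)\}$, we have $\mathbb E\sum_jD_j^2\le2V$ and*

$$
\mathbb E(B_m\mid\mathcal P)\ge G_W-5\gamma\,\mathbb E\Big(\sum_jD_j^2\,\Big|\,\mathcal P\Big)-c^2\Big(\frac{16}\varepsilon+\frac{9\ell}\gamma\Big).
$$

For example, suppose $N>n$ and take $\varepsilon=0.005$ and $\eta=0.005(N-n)/N$. The true variance is then at most 1% above that of the difference-in-means. The reported variance is at most 1% above Neyman's in every experiment, which rules out the anomaly reported in [23].

One may average $\widehat\delta_{\rm B}$ and $\widehat V$ over several random splits, or over all of them. By convexity, this preserves unbiasedness, the variance bound and (b).

## 5 Efficiency and Inferential Validity

We first measure what the cap costs in finite samples. Let $K=2$ and $n_0=n_1$, and suppose that $X_i\in[0,R]$ is a forecast of the outcome. Let $\widehat\delta(X)$ be the adjustment with $f_0=f_1=X$. Define

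$$
\operatorname{Reg}(\widehat\delta)=\sup\frac{n\{\operatorname{var}(\widehat\delta)-\operatorname{var}(\widehat\delta(X))\}}{1+S_0^2+S_1^2},
$$

where the supremum is over all populations with covariates in $[0,R]$.

**Theorem 5.1.** *Let $n$ exceed an absolute constant, $1\le R\le\sqrt n/20$, $0\le\eta\le\varepsilon\le1$ and $0<\eta^*\le1/n$. Up to absolute constant factors,*

$$
\inf_{\widehat\delta\ (\varepsilon,\eta)\text{-safe}}\operatorname{Reg}(\widehat\delta)\ \asymp\ \min\Big\{1,\ \frac{R^2}{n\varepsilon}+R\sqrt{\frac{\log(1/\eta^*)}{n}}\Big\}.
$$

With one held-out user and $\eta=0$, the logarithm is $\log\{(n+1)/\varepsilon\}$. The dependence on $R$ shows that the range of the predictions is a real cost, and so we clip them below.

For large samples, let $\varepsilon,\eta\to0$ and $t\to\infty$ satisfy

$$
\frac{t^4}{n\varepsilon}\to0,\qquad\frac{t^5\log(n/\eta)}n\to0.\tag{4}
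$$

Take $\gamma=1/t$, $m=\lfloor n/t\rfloor$ and $r_k=\lfloor(1-1/t)n_k/m\rfloor$ for $k\in\{0,1,*\}$. Clip the predictions to $[-t,t]$ and take $R=2t$.

**Condition 4.** There are nonrandom $g_0,g_1$ with bounded fourth moments such that, for $k,l\in\{0,1\}$, we have $S(Y(k)-g_k,g_l)\to0$, $S_W(\widehat f_k-g_k,\widehat f_k-g_k)=o_p(1)$ and $\langle\widehat f_k^4\rangle_W=O_p(1)$.

This condition requires no convergence rate and allows covariates of any type or dimension.

**Theorem 5.2.** *Under Conditions 1, 2 and 4, with the tuning above,*

$$
\limsup n\{\operatorname{var}(\widehat\delta_{\rm B})-\operatorname{var}(\widehat\delta(g))\}\le0,\qquad \widehat\delta_{\rm B}=\widehat\delta(g)+o_p(n^{-1/2}),
$$

$$
\widehat V=\operatorname{var}(\widehat\delta(g))+S_\delta^2/N+o_p(n^{-1}).
$$

*If $\liminf n\operatorname{var}(\widehat\delta(g))>0$, the interval $\widehat\delta_{\rm B}\pm z_{1-\alpha/2}\widehat V^{1/2}$ has asymptotic coverage at least $1-\alpha$. Under Conditions 1–3, clipped least squares on the pilot satisfies Condition 4 with $g=g^{\rm lin}$.*

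The gap $S_\delta^2/N$ is the one found in [23, Theorem 7.2] for the pooled-sample estimator. In two-stage sampling, the cap therefore costs nothing to first order in either precision or interval length.

## 6 Multi-Arm Experiments and Group Means

With three or more arms, every pairwise comparison has held-out users, so Theorem 3.2 applies to each. A platform may instead want one vector of adjusted means $\widehat\mu$ from which all its reports are derived.

Call $\widehat\mu$ **jointly $\varepsilon$-safe** if, for every population, it is unbiased and

$$
\operatorname{cov}(\widehat\mu)\preceq(1+\varepsilon)\operatorname{cov}(\overline Y),\qquad\overline Y=(\overline Y_0,\dots,\overline Y_{K-1})^\top.
$$

This protects every group mean, every contrast and every linearized relative lift. Call $\widehat\mu$ efficient if, for each fixed vector $a$, the requirement of Section 2.2 holds for $a^\top\widehat\mu$ relative to $a^\top\widehat\mu(g^{\rm lin})$.

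**Theorem 6.1.** *Fix $d\ge1$ and a sequence of designs satisfying Condition 1, and let $\varepsilon_n\in[0,1]$. An efficient sequence of jointly $\varepsilon_n$-safe estimators exists if and only if*

$$
\varepsilon_n\min(M,\,N-M)\to\infty.
$$

One user no longer suffices. When potential outcomes are proportional across arms, one combination of the unadjusted means is almost exact. Its direction depends on proportionality constants that must be estimated, and the unsampled group must be large enough to cover the resulting error.

## 7 Conclusions

We have determined when unbiased, efficient covariate adjustment can carry a multiplicative variance guarantee for all finite populations.

- **Single comparisons:** One held-out user permits any cap $1+\varepsilon$ with $n\varepsilon\to\infty$. Neither requirement can be dropped.
- **Arbitrary learners:** The budget rule enforces the cap on the true and the reported variance, whatever the learner does.
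- **Joint reporting:** Protecting all combinations of group means requires both the sampled and the unsampled group to be much larger than $1/\varepsilon$.

The guarantees in Theorem 4.1(a)–(b) contain no unspecified constants. The constants in the efficiency bounds are not optimized, interval coverage is asymptotic, and we have not evaluated the method on platform data. Apart from Proposition 3.1, our lower bounds concern unbiased estimators.

## A Appendix

We begin with five lemmas. Throughout we use the standard identities for uniformly random disjoint subsets $A,A'$ of fixed sizes in a set $Z$:

$$
\operatorname{cov}(\langle u\rangle_A,\langle v\rangle_A)=\Big(\frac1{|A|}-\frac1{|Z|}\Big)S_Z(u,v),\quad
\operatorname{cov}(\langle u\rangle_A,\langle v\rangle_{A'})=-\frac{S_Z(u,v)}{|Z|},\quad \mathbb ES_A=S_Z.\tag{5}
$$

Under bounded fourth moments, Chebyshev's inequality gives $S_A-S_Z=o_p(1)$ as $|A|\to\infty$.

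Let $\mathcal G$ consist of $\mathcal P$ and the sets $W_1,\dots,W_m$. By symmetry, the blocks form a uniform partition of $W$ given $\mathcal P$. Given $\mathcal G$, the labels $0,1,*$ are completely randomized within each block, independently across blocks. In particular $\mathbb E(H_j\mid\mathcal G)=0$. Write $z_j=2D_jH_j-H_j^2$, $r=r_0+r_1+r_*$ and $\phi_k=mr_k/n_k$.

**Lemma A.1 (Block moments).** *We have $\mathbb E\sum_jD_j^2\le2V$, $\mathbb E(\sum_jH_j^2\mid\mathcal P)=Q_W(\widehat f,\widehat f)$ and*

$$
G_W=\mathbb E\Big(\sum_jz_j\,\Big|\,\mathcal P\Big)=2Q_W(Y,\widehat f)-Q_W(\widehat f,\widehat f),
$$

*where*

$$
Q_W(u,v)=\sum_{k=0}^1\frac{\phi_kS_W(u_k,v_k)}{n_k}-\frac{S_W(\phi_1u_1-\phi_0u_0,\ \phi_1v_1-\phi_0v_0)}{|W|}.
$$

**Proof.** The variable $D_j$ has mean zero and involves four disjoint random subsets of the platform. By (5),

$$
\mathbb ED_j^2=\sum_kw_k^2S_k^2\big(r_k^{-1}+|J_k|^{-1}\big).
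$$

The first claim follows from $|J_k|\ge r_k$ and $mr_k\le n_k$. Applying (5) within a block gives

$$
\mathbb E(D_jH_j\mid\mathcal G)=\sum_{k,l}w_kw_l\Big(\frac{\mathbb I(k=l)}{r_k}-\frac1r\Big)S_{W_j}(Y(k),\widehat f_l),
$$

and likewise for $H_j^2$. Now use $\mathbb E(S_{W_j}\mid\mathcal P)=S_W$. Since $\sum_jH_j$ has mean zero given $\mathcal G$ and the blocks are conditionally independent, $G_W=\mathbb E(\sum_jz_j\mid\mathcal P)$. ∎

**Lemma A.2 (One-step accounting).** *Let $D$ have finite variance and any mean. Let $\mathbb EH=0$ and $|H|\le c$. For constants $\lambda,L,\varepsilon>0$, define $\psi$ as in (3). Then*

$$
\operatorname{var}(D-\lambda H)+\mathbb E\psi\le(1+\varepsilon)\operatorname{var}(D).
$$

**Proof.** Put $e=D-[D]_L$ and $q=\Pr(|D|>L)$. After expansion, the claim is

$$
-2\lambda\mathbb E(eH)\le\varepsilon\operatorname{var}(D)+2\lambda^2c^2q/\varepsilon.
$$

By the arithmetic–geometric mean inequality, it suffices to show $|\mathbb E(eH)|\le c\sqrt{2q\operatorname{var}(D)}$.

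Since $e$ is a 1-Lipschitz function of $D$, we have $\operatorname{var}(e)\le\operatorname{var}(D)$. If $q\ge1/2$, use $|\mathbb E(eH)|=|\operatorname{cov}(e,H)|\le c\sqrt{\operatorname{var}(e)}$. If $q<1/2$, then $(\mathbb E|e|)^2\le q\mathbb Ee^2$. Hence $\mathbb Ee^2\le2\operatorname{var}(e)$, and $|\mathbb E(eH)|\le c\mathbb E|e|\le c\sqrt{2q\operatorname{var}(e)}$. ∎

**Lemma A.3 (Growth of the budget).** *For any real sequences $D_j,H_j$ with $|H_j|\le c$ and any $s\le m$, the recursion (2)–(3) satisfies $B_s\ge0$ and*

$$
B_s\ge\sum_{j\le s}z_j-5\gamma\sum_{j\le s}D_j^2-c^2\Big(\frac{16}\varepsilon+\frac{9\ell}\gamma\Big).
$$

**Proof.** Consider a step with $B=B_{j-1}>0$ and drop the index. From (2),

$$
2\lambda cL=B/4,\qquad\lambda^2c^2\le\varepsilon B/16,\qquad c/L\le\gamma,\qquad2\lambda c^2/\varepsilon\le cL.
$$

The first two relations give $\psi\ge-7B/16$. The budget is therefore nonnegative, and stays positive once it is positive.

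Since $|D-[D]_L|\le D^2/(4L)$,

$$
|2H(D-[D]_L)|\le\gamma D^2/2.\tag{6}
$$

The penalty in $\psi/\lambda$ is at most $cL\,\mathbb I(|D|>L)\le\min(\gamma D^2,c|D|)$. Consequently

$$
\frac\psi\lambda\ge z-\frac32\gamma D^2,\qquad
\frac{\psi^2}{\lambda B}\le\frac\gamma8(3|D|+|H|)^2\le\frac32\gamma D^2+\frac\gamma2H^2.
$$

Regard (2) as a function $\lambda(x)$ of the budget, and let $\Phi$ be an antiderivative of $1/\lambda$. The function $\Phi$ is increasing and $\lambda(x)/x$ is nonincreasing. So, for either sign of $\psi$,

$$
\Phi(B_j)-\Phi(B)\ge\frac B\lambda\log\Big(1+\frac\psi B\Big)\ge\frac\psi\lambda-\frac{\psi^2}{\lambda B}\ge(1+\gamma)z-5\gamma D^2.\tag{7}
$$

Here we used $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, and $H^2\le4D^2-2z$.

Let $\tau$ be the first index with $D_\tau^2\ge c^2/m$. Since $z_j\le D_j^2$, the earlier $z_j$ sum to at most $c^2$. This proves the lemma if there is no such $\tau\le s$. Otherwise $z_\tau\le\gamma D_\tau^2+c^2/\gamma$ and $B_\tau\ge\eta c^2/(2m)$. Moreover,

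$$
0\le\frac1{\lambda(x)}-1\le\Big(\frac{4c}{\sqrt{\varepsilon x}}-1\Big)_++\frac{8c^2}{\gamma x}\,\mathbb I\Big(x\le\frac{8c^2}\gamma\Big).
$$

Integrating this bound and summing (7) gives

$$
B_s+\frac{16c^2}\varepsilon+\frac{8c^2\ell}\gamma\ \ge\ \Phi(B_s)-\Phi(B_\tau)\ \ge\ (1+\gamma)\sum_{\tau<j\le s}z_j-5\gamma\sum_{\tau<j\le s}D_j^2.
$$

The outer inequality remains true with $1$ in place of $1+\gamma$. This is clear if the sum of the $z_j$ is nonnegative, and otherwise the right side is negative. Add the bounds for $j\le\tau$ and use $1+1/\gamma\le\ell/\gamma$. ∎

For the lower bounds we draw the users independently from a common law. We write $\mathsf E$ for expectation over both the population and the design. The next lemma adapts an argument of Godambe and Joshi [11].

**Lemma A.4 (Orthogonality).** *Let $U$ be a statistic with $\mathbb EU=0$ for every population, and assume that all variables below are square integrable.*

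*(i) If $e_i=Y_i(k)-\mathsf E(Y_i(k)\mid X_i)$, then $\mathsf E(U\langle e\rangle_{I_k})=0$.*

*(ii) If $y_i$ is a fixed function of the data of user $i$, then $\mathsf E(U\langle y\rangle_I)=0$.*

**Proof.** Let $h_i=\mathbb E\{U\,\mathbb I(i\in I_k)\}=-\mathbb E\{U\,\mathbb I(i\notin I_k)\}$. The first expression does not involve $Y_i(l)$ for $l\ne k$, and the second does not involve $Y_i(k)$. Thus $h_i$ depends only on $X_i$ and the other users, and $\mathsf E(h_ie_i)=0$.

For (ii), we may center $y_i$. The quantity $\mathbb E\{U\,\mathbb I(i\in I)\}=-\mathbb E\{U\,\mathbb I(i\notin I)\}$ involves none of the data of user $i$, so the same argument applies. ∎

The last lemma is a two-point argument in the spirit of constrained risk inequalities [4]. Let $1/\min(n_0,n_1)\le\pi\le1/2$. Let $X$ equal $R$ with probability $\pi$ and $0$ otherwise. Put

$$
u=\frac{\xi\,\mathbb I(X=R)}{\sqrt\pi},\qquad v=\pi(1-\pi)R^2\Big(\frac1{n_0}+\frac1{n_1}\Big),
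$$

where $\xi$ is an independent standard normal. Any further covariates are independent standard normals, and outcomes in other arms are zero.

**Lemma A.5 (Two obstructions).** *Let $\widehat\delta$ be $(\varepsilon,\eta)$-safe, and suppose that a law $\mathsf P_1$ satisfies*

$$
\mathsf E_1\{\operatorname{var}(\widehat\delta)-\operatorname{var}(\widehat\delta(X))\}\le v/1600.\tag{8}
$$

*(i) If $\mathsf P_1$ is given by $Y(0)=Y(1)=X$, then $n\pi(\varepsilon+\eta)\ge c_1:=2^{-16}e^{-10}$.*

*(ii) If $\mathsf P_1$ is given by $Y(1)=X+p_1u$ and $Y(0)=X-p_0u$, then*

$$
\eta^*\ge2^{-13}\pi R^2\exp\{-5n\pi^2R^2/(p_0p_1)\}.
$$

**Proof.** By Lemma A.4(i), the left side of (8) equals $\mathsf E_1(\widehat\delta-\widehat\delta(X))^2$.

The variable $\Delta=\widehat\delta_0-\widehat\delta(X)=\langle X\rangle_{I_1}-\langle X\rangle_{I_0}$ has variance $v$. Given the assignment, it is a sum of independent centered terms, each with square at most $R^2/\min(n_0,n_1)^2\le2v$. Hence $\mathsf E_1\Delta^4\le5v^2$, and the Paley–Zygmund inequality gives $\mathsf P_1(|\Delta|\ge\sqrt v/2)\ge9/80$. By (8) and Markov's inequality, the event $A=\{|\widehat\delta-\widehat\delta_0|\ge\sqrt v/4\}$ has $\mathsf P_1(A)\ge1/10$.

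Let $\mathsf P_0$ be a law with $\mathsf E_0(Y(k)\mid X)=0$. Let $\kappa$ be the Kullback–Leibler divergence of the observed data under $\mathsf P_1$ from the observed data under $\mathsf P_0$. Data processing gives $\kappa\ge\mathsf P_1(A)\log\{1/\mathsf P_0(A)\}-\log2$. Safety and Lemma A.4(i) then yield

$$
\mathsf E_0\{\varepsilon\operatorname{var}(\widehat\delta_0)+\eta V\}\ \ge\ \mathsf E_0(\widehat\delta-\widehat\delta_0)^2\ \ge\ 2^{-14}ve^{-10\kappa}.\tag{9}
$$

For (i), put $\alpha=1/(2n\pi)\le1/4$. Under $\mathsf P_0$, let the common value of $Y(0)$ and $Y(1)$ be $X$ with probability $1-\alpha$, and $-X(1-\alpha)/\alpha$ otherwise. Then $\kappa=-n\pi\log(1-\alpha)\le1$. Also $\mathsf E_0S_k^2\le\pi R^2/\alpha$, so $\mathsf E_0V\le4n\pi v$. Apply (1) and (9).

For (ii), let $Y(1)=p_1u$ and $Y(0)=-p_0u$ under $\mathsf P_0$. Then $\operatorname{var}(\widehat\delta_0)=(1-n/N)V$ and $\mathsf E_0V=1/n$, so the left side of (9) is $\eta^*/n$. The Gaussian shift formula gives $\kappa=n\pi^2R^2/(2p_0p_1)$. Finally, $nv\ge2\pi R^2$. ∎

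### A.1 Proof of Proposition 3.1

Fix any assignment and observed data. Fill in the missing outcomes so that $p_0Y_i(1)+p_1Y_i(0)=0$ for all $i$. In this population $\operatorname{var}(\widehat\delta_0)=0$ by (1), so both estimators equal $\delta$ almost surely. The chosen assignment has positive probability, so they agree on the given data. ∎

### A.2 Proof of Theorem 4.1

We have $\psi_j\le B_{j-1}/4$ and $|\lambda_jH_j|\le\sqrt{B_{j-1}}$. Thus $B_j$ and $\widehat\delta_{\rm B}$ are bounded for each population, whatever the learner.

Let $\mathcal F_j$ consist of $\mathcal G$ and the labels in the first $j$ blocks. The quantities $\lambda_j$ and $L_j$ are $\mathcal F_{j-1}$-measurable. Therefore

$$
\widehat\delta_{\rm B}-\mathbb E(\widehat\delta_0\mid\mathcal G)=\sum_j\{D_j-\mathbb E(D_j\mid\mathcal G)-\lambda_jH_j\}
$$

is a sum of martingale differences, and $\widehat\delta_{\rm B}$ is unbiased. Applying Lemma A.2 given $\mathcal F_{j-1}$, with the case $\lambda_j=0$ trivial, we obtain

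$$
\begin{aligned}
\operatorname{var}(\widehat\delta_{\rm B})&\le\operatorname{var}\mathbb E(\widehat\delta_0\mid\mathcal G)+(1+\varepsilon)\sum_j\mathbb E\operatorname{var}(D_j\mid\mathcal G)-\sum_j\mathbb E\psi_j\\
&\le(1+\varepsilon)\operatorname{var}(\widehat\delta_0)-\mathbb EB_m+\frac\eta2\,\mathbb E\sum_jD_j^2.
\end{aligned}
$$

Lemmas A.1 and A.3 now give (a) and (c). For (b), use $B_m\ge0$ and

$$
\mathbb E\widehat V\ge(1+\varepsilon+\eta)V-\mathbb EB_m\ge\operatorname{var}(\widehat\delta_{\rm B})+(1+\varepsilon)S_\delta^2/N.\qquad∎
$$

### A.3 Proof of Theorem 5.1

Put $\ell_*=\log(1/\eta^*)\ge\log n$.

**Upper bound.** The difference-in-means has regret at most 2, so we may assume $\gamma:=R\sqrt{\ell_*/n}<1$. Use $r_0=r_1=1$, $m=n/2-1$ and $\widehat f_0=\widehat f_1=X$, with parameters $\varepsilon'=\min(\varepsilon/2,\gamma)$ and $\eta'=\eta^*/2$. By (1) and Theorem 4.1(a), the estimator is $(\varepsilon,\eta)$-safe.

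Lemma A.1 gives $\mathbb EG_W=(1-2/n)\{\operatorname{var}(\widehat\delta_0)-\operatorname{var}(\widehat\delta(X))\}$. Since $\gamma\ge n^{-1/2}$, we have $\ell=O(\ell_*)$. Theorem 4.1 yields

$$
n\{\operatorname{var}(\widehat\delta_{\rm B})-\operatorname{var}(\widehat\delta(X))\}\le\Big(\frac2n+\varepsilon'+\eta'+10\gamma\Big)nV+O\Big(\frac{R^2}{n\varepsilon'}+\frac{R^2\ell_*}{n\gamma}\Big).
$$

As $nV=2(S_0^2+S_1^2)$, the regret is $O\{\gamma+R^2/(n\varepsilon)\}$.

**Lower bound.** Suppose $2/n\le\pi\le1/(2R^2)$. Both laws in Lemma A.5 have $\mathsf E_1(1+S_0^2+S_1^2)\le3$. If (8) fails for either, then $\operatorname{Reg}(\widehat\delta)\ge\pi R^2/2400$.

First take $\pi=\min\{\sqrt{\ell_*/n}/(10R),\ 1/(2R^2)\}$. This is at least $2/n$, and $\pi R^2\ge1/(10\sqrt n)$. The conclusion of Lemma A.5(ii) would give

$$
n^{-4/5}\ge e^{-4\ell_*/5}\ge2^{-13}/(10\sqrt n),
$$

which is false for large $n$. So (8) fails, and the regret is at least a constant times $\min(1,R\sqrt{\ell_*/n})$.

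Next take $\pi=\min\{c_1/(4n\varepsilon),\ 1/(2R^2)\}$. If $\pi\ge2/n$, the conclusion of Lemma A.5(i) is false. The regret is then at least a constant times $\min\{1,R^2/(n\varepsilon)\}$. If $\pi<2/n$, then $\varepsilon>c_1/8$, and this bound follows from the previous one. ∎

### A.4 Proof of Theorem 5.2

We use three published facts.

- **(F1)** The expectation of a continuous convex function of a sample mean is no larger without replacement than with replacement [13, Theorem 4].
- **(F2)** The disjointness graph on the $r$-subsets of a $b$-set, $b\ge2r$, has eigenvalues $(-1)^i\binom{b-r-i}{r-i}$, $0\le i\le r$ [16]. Hence functions of two uniformly random disjoint $r$-subsets have correlation at most $r/(b-r)$.
- **(F3)** Let $\sigma$ be a uniform permutation of $N$ items, and let $\sum_ia_{i\sigma(i)}$ have variance $s^2>0$. After standardization, its Kolmogorov distance from the normal law is at most $C\sum_{i,j}|\tilde a_{ij}|^3/(Ns^3)$, where $\tilde a$ is the doubly centered array and $C$ is absolute [3].

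**Variance.** The tuning gives $r_0,r_1,r\asymp t$, $\phi_0,\phi_1\to1$ and $|W|/M\to1$. For $k=0,1$ and large $n$, it also gives $|J_k|\ge n_k/t\ge r_k$. Since $c=O(t^2/n)$, (4) implies

$$
c^2(1/\varepsilon+\ell/\gamma)=o(1/n).\tag{10}
$$

By Condition 4, $n\{2Q(Y,g)-Q(g,g)\}=nQ(g,g)+o(1)$ is bounded. Passing to subsequences, assume that it converges to $G\ge0$. Lemma A.1 and Condition 4 show that $nG_W$ and $nQ_W(\widehat f,\widehat f)$ both tend to $G$ in probability.

Theorem 4.1(c) now gives $n\mathbb E(B_m\mid\mathcal P)\ge G-o_p(1)$. Since $B_m\ge0$, Fatou's lemma gives $\liminf n\mathbb EB_m\ge G$. The first claim follows from Theorem 4.1(a).

**Blocks with reduced adjustment.** Given $\mathcal P$, each block mean in $D_j$ or $H_j$ is the mean of a simple random sample from $W$ whose size is of order $t$. By (F1), its fourth central moment is $O_p(t^{-2})$. Also $\langle Y(k)\rangle_W-\langle Y(k)\rangle_{J_k}=O_p(t^{-1/2})$ and $|w_k|\le1/m$. Hence

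$$
\mathbb E(D_j^4+H_j^4\mid\mathcal P)=O_p\{(mn)^{-2}\},\tag{11}
$$

and the left side does not depend on $j$.

The $z_j$ are independent given $\mathcal G$, and $\mathbb E(z_j\mid\mathcal G)$ depends only on $\mathcal P$ and $W_j$. By (F2), their pairwise covariances given $\mathcal P$ are at most $\operatorname{var}(z_1\mid\mathcal P)/(m-1)$. Thus, given $\mathcal P$, the sum $n\sum_{j\le s}z_j$ has mean $(s/m)nG_W$ and variance $O_p(1/m)$, uniformly in $s$.

Let $T=\sum_j\mathbb I(\lambda_j<1)(|D_jH_j|+H_j^2)$. We claim that

$$
\mathbb E(T\mid\mathcal P)=o_p(1/n).\tag{12}
$$

If $G=0$, this follows from Lemma A.1 and the Cauchy–Schwarz inequality. Suppose $G>0$. By (2), $\lambda_j=1$ whenever $B_{j-1}\ge16c^2/\varepsilon+8c^2/\gamma$, and this level is $o(1/n)$. Lemma A.3, (10) and Chebyshev's inequality give $\max_{j\ge am}\Pr(\lambda_j<1\mid\mathcal P)=o_p(1)$ for each fixed $a\in(0,1)$. Hence $\sum_j\Pr(\lambda_j<1\mid\mathcal P)=o_p(m)$, and (12) follows from (11) and the Cauchy–Schwarz inequality.

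**Equivalence.** The martingale $\sum_j(1-\lambda_j)H_j$ has conditional second moment at most $\mathbb E(T\mid\mathcal P)$, so it is $o_p(n^{-1/2})$. Next,

$$
\sum_jH_j=\sum_{k=0}^1(-1)^{k+1}\phi_k\big(\langle\widehat f_k\rangle_{W\cap I_k}-\langle\widehat f_k\rangle_W\big).
$$

Replacing $\widehat f$ by $g$ changes this by a centered term with conditional variance $Q_W(\widehat f-g,\widehat f-g)=o_p(1/n)$.

For nested simple random samples $A\subset A'$, the difference $\langle g_k\rangle_A-\langle g_k\rangle_{A'}$ has mean zero and variance $(|A|^{-1}-|A'|^{-1})S(g_k,g_k)$. We may therefore replace $\phi_k$ by 1, $W\cap I_k$ by $I_k$, and $W$ by $I$, at a cost $o_p(n^{-1/2})$. The result is $\widehat\delta_0-\widehat\delta(g)$, as required.

**Variance estimate and coverage.** If $\lambda_j=1$, then $\psi_j\le z_j+\gamma D_j^2/2$ by (6). Otherwise $\psi_j\le2|D_jH_j|\le z_j+4|D_jH_j|+H_j^2$. Therefore

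$$
B_m\le\sum_jz_j+\frac{\gamma+\eta}2\sum_jD_j^2+4T.
$$

Together with Lemma A.3, this gives $nB_m=G+o_p(1)$. The expansion of $\widehat V$ follows from $\widehat V_0=V+o_p(1/n)$ and (1).

Finally, $\widehat\delta(g)$ is a permutation statistic whose array has $M$ nonzero columns, with entries $O\{n^{-1}\sum_{k\le1}(|Y_i(k)|+|g_{k,i}|)\}$. Double centering multiplies the $\ell^3$ norm by at most 4. So (F3) gives a normal approximation with error $O(n^{-1/2})$, and the coverage claim follows.

**Least squares.** Let $\widehat\theta_k$ be the least-squares slope on $J_k$, set to zero if undefined. Since $|J_k|\to\infty$, Conditions 2–3 make it consistent for the bounded population slope. Put $\widehat f_k=[X^\top\widehat\theta_k]_t$. Clipping is 1-Lipschitz, and $\langle(g_k-[g_k]_t)^2\rangle\le\langle g_k^4\rangle/t^2\to0$. Condition 4 follows with $g=g^{\rm lin}$. ∎

### A.5 Proof of Theorem 3.2

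**Sufficiency.** Run the budgeted estimator with

$$
\varepsilon'=\min\{(\varepsilon_n+\eta_n)/4,\ n^{-1/2}\},\qquad\eta'=\min\{\eta_n^*/2,\ n^{-1/2}\}.
$$

By (1), $\varepsilon'\operatorname{var}(\widehat\delta_0)+\eta'V\le\varepsilon_n\operatorname{var}(\widehat\delta_0)+\eta_nV$, so it is $(\varepsilon_n,\eta_n)$-safe. We have $n\varepsilon'\to\infty$ and $\log(n/\eta')=o(n)$, so (4) holds if $t\to\infty$ slowly enough. Theorem 5.2 with least squares gives efficiency. For the finitely many remaining designs, use $\widehat\delta_0$.

**Necessity.** Fix $\pi\in(0,1/2]$ and $R=1$. Generate either law $\mathsf P_1$ of Lemma A.5 from one infinite independent sequence of covariates and variables $\xi_i$. By the strong law, Conditions 2–3 hold almost surely.

Since $\operatorname{var}(\widehat\delta(g^{\rm lin}))\le\operatorname{var}(\widehat\delta(X))$, efficiency gives $\limsup n\{\operatorname{var}(\widehat\delta)-\operatorname{var}(\widehat\delta(X))\}\le0$ almost surely. By safety, this sequence is bounded above by $3nV$, which is uniformly integrable. Its expectation therefore has a nonpositive upper limit, and (8) holds for large $n$. Lemma A.5 gives

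$$
\liminf n(\varepsilon_n+\eta_n)\ge c_1/\pi,\qquad\liminf n^{-1}\log\eta_n^*\ge-C\pi^2,
$$

with $C$ independent of $\pi$. Let $\pi\downarrow0$ and note that $\eta_n^*\le2$.

For the last assertion, take $\eta_n=0$. Then $\eta_n^*=0$ if $N=n$, and $\eta_n^*\ge\varepsilon_n/(n+1)$ if $N>n$. ∎

### A.6 Proof of Theorem 6.1

The stated condition is equivalent to $\omega:=\varepsilon_nM(N-M)/N\to\infty$.

**Sufficiency.** Choose $t\to\infty$ with $t^4=o(\omega)$. Let $Z_i$ be $X_i$ with each coordinate clipped to $[-t,t]$. Draw a pilot $J_k$ of $\lceil n_k/t\rceil$ users from every arm. Let $W$ be the rest of the sample, and put $\phi_k=|W\cap I_k|/n_k$. Define

$$
\Lambda=S_W(Z,Z)+t^{-1}\mathrm{Id},\qquad\widehat b_k=S_{J_k}(Z,Y(k)),\qquad b_k=S_W(Z,Y(k)),
$$

$$
\widehat\mu_k=\overline Y_k-\phi_k\,\widehat b_k^\top\Lambda^{-1}\big(\langle Z\rangle_{W\cap I_k}-\langle Z\rangle_W\big).
$$

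Given the pilots and $W$, the adjustment has mean zero, so $\widehat\mu$ is unbiased.

Fix $a\in\mathbb R^K$ and put

$$
\Omega_{kl}=a_ka_l\phi_k\phi_l\Big(\frac{\mathbb I(k=l)}{\phi_kn_k}-\frac1{|W|}\Big),\qquad F(x)=\sum_{k,l}\Omega_{kl}\,x_k^\top\Lambda^{-1}x_l.
$$

Then $0\preceq\Omega\preceq\operatorname{diag}(a_k^2/n_k)$. Apply (5) within $W$, use $S_W(Z,Z)\preceq\Lambda$, and complete the square. This gives

$$
\operatorname{var}(a^\top\widehat\mu)-\operatorname{var}(a^\top\overline Y)\le\mathbb EF(\widehat b-b)-\mathbb EF(b).\tag{13}
$$

Let $z$ be a coordinate of $Z$, let $y=Y(k)-\mu_k$, and let $A$ be a simple random sample of size $s\ge2$. The identity $S_A(z,y)=\frac s{s-1}(\langle zy\rangle_A-\langle z\rangle_A\langle y\rangle_A)$ and (5) show that $S_A(z,y)$ has standard deviation at most $4tS_k/\sqrt s$. Both $\widehat b_k$ and $b_k$ are unbiased for $S(Z,Y(k))$. So, once $|W|\ge|J_k|\ge2$, we have $\mathbb E\|\widehat b_k-b_k\|^2\le64dt^2S_k^2/|J_k|$. Since $\Lambda^{-1}\preceq t\,\mathrm{Id}$,

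$$
\mathbb EF(\widehat b-b)\le\frac{Ct^4}M\sum_k\frac{a_k^2S_k^2}{n_k}\le\frac{Ct^4}\omega\,\varepsilon_n\operatorname{var}(a^\top\overline Y).
$$

The last step uses $\operatorname{var}(a^\top\overline Y)\ge(1-M/N)\sum_ka_k^2S_k^2/n_k$, proved as in (1). The constant $C$ depends on neither $a$ nor the population, so $\widehat\mu$ is jointly $\varepsilon_n$-safe for large $n$. For the remaining designs use $\overline Y$.

Under Conditions 2–3, $\Lambda=S(X,X)+o_p(1)$ and $b_k=S(X,Y(k))+o_p(1)$. Hence

$$
F(b)=\operatorname{var}(a^\top\overline Y)-\operatorname{var}(a^\top\widehat\mu(g^{\rm lin}))+o_p(1/n).
$$

Since $F\ge0$ and $\mathbb EF(\widehat b-b)=o(1/n)$, Fatou's lemma and (13) give efficiency.

**Necessity.** Fix $\pi\in(0,1/2]$. Let $X$ be Bernoulli$(\pi)$, with further covariates as before, and put $y=X(1+\xi)$. Under the law $\mathsf Q_\beta$, let $Y(1)=\beta y$ and $Y(k)=y$ for $k\ne1$. Define $a^\beta$ by $a^\beta_1=n_1/(\beta M)$ and $a^\beta_k=n_k/M$ for $k\neq 1$. Then $(a^\beta)^\top\overline Y=\langle y\rangle_I$.

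Put $U=\overline Y-\widehat\mu$. Lemma A.4(ii) and joint safety give

$$
\mathsf E_{\mathsf Q_\beta}\{(a^\beta)^\top U\}^2\le2\pi\varepsilon_n\Big(\frac1M-\frac1N\Big)=\frac{2\pi\omega}{M^2}=:\zeta^2.\tag{14}
$$

Now work under $\mathsf Q_1$, and let $\Delta=\langle X\rangle_{I_1}-\langle X\rangle_I$. Then $\overline Y_1-\Delta=\langle X\xi\rangle_{I_1}+\langle X\rangle_I$ is a linear adjustment of $\overline Y_1$. Both parts of Lemma A.4 give

$$
\mathsf E_{\mathsf Q_1}(U_1-\Delta)^2=\mathsf E_{\mathsf Q_1}\{\operatorname{var}(\widehat\mu_1)-\operatorname{var}(\overline Y_1-\Delta)\}.
$$

This is $o(1/n)$ by efficiency and uniform integrability, as in Section A.5. The variable $\Delta$ is asymptotically normal with variance $\sigma^2=\pi(1-\pi)(1/n_1-1/M)$. Therefore $\mathsf Q_1(|U_1|\ge\sigma/2)\ge0.6$ for large $n$.

Take $\beta=1+1/(10\sqrt{n_1\pi})$. The two laws of the observed data differ only for users in arm 1 with $X=1$. Their divergence is

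$$
n_1\pi\Big\{\log\beta+\frac{1+(\beta-1)^2}{2\beta^2}-\frac12\Big\}\to0.015.
$$

By Pinsker's inequality, their total variation distance is eventually below $0.1$. By (14) and Markov's inequality, the bounds $|(a^1)^\top U|\le4\zeta$ and $|(a^\beta)^\top U|\le4\zeta$ hold together with $\mathsf Q_1$-probability at least $1-1/8-0.1$. This event must intersect $\{|U_1|\ge\sigma/2\}$. Subtracting on the intersection gives

$$
\frac{n_1}M\Big(1-\frac1\beta\Big)\frac\sigma2\le8\zeta.
$$

By Condition 1, the left side is eventually at least $c_2/M$, with $c_2>0$ independent of $\pi$. Hence $\liminf\omega\ge c_2^2/(128\pi)$. Letting $\pi\downarrow0$ completes the proof. ∎
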